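# The Limits of Linear Prices in Battery Charging Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the battery charging game of Krogmann, Lenzner, Skopalik and Sträubig, an operator posts prices for $T$ time steps, and selfish batteries trade energy in a directed grid with time-varying capacities. Welfare is the amount of energy delivered. They asked whether better pricing schemes, such as local prices, avoid the large welfare losses they found, and how to compute good prices.

We show that no per-unit prices avoid these losses, even if they are tailored to every battery and coalitions of any size can form. For every $T\ge3$ there is a radial grid on which every local price profile has a strong equilibrium that loses a factor of at least $(T-2)/54$. This is tight up to the constant, since under the price $p_t=t$ no strong equilibrium loses more than a factor $T$. For every sufficiently large fixed $T$, it is NP-hard to distinguish instances that admit perfect local prices from instances where all local prices lose a factor $\Omega(T)$. For prices that depend only on time, with $T$ part of the input, the gap is $T^{1-\varepsilon}$. In contrast, if the batteries maximize their joint profit, a random two-level tariff that ignores the network loses at most a factor $\lceil\log_2T\rceil+1$ in expectation.

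## 1 Introduction

Household batteries can move surplus renewable energy to the hours in which it is needed. They do so only if the grid has room for it and their owners make a profit. The battery charging game [14] captures both conditions. An operator announces prices, every battery commits to a schedule, and a battery is penalized if the maximum energy flow does not need all of its transactions.

The results of [14] are mostly negative. If at most $T-2$ agents can cooperate, the price of anarchy is unbounded for all prices, because a delivery may need $T-1$ batteries to act together. For larger coalitions, that paper considers ascending prices and finds a loss linear in $T$. However, the lower bound comes from a single battery that alternating prices would steer perfectly. It therefore remained open whether the loss is caused by the game or by a poor choice of prices. The authors ask for better pricing schemes, suggest local prices and restricted network structures, and ask how to compute the best prices.

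There are good reasons to expect local prices to work. They are the standard remedy for congestion in power grids [15]. The social optimum is just a maximum flow, and an operator who knows it can set a separate margin for each battery. We show that, in the worst case, this power is worth only a constant factor.

The obstacle is resale. A price that is linear in the traded amount always gives a battery a favorite schedule that is extreme, such as selling everything at one time. A battery that already has its favorite schedule never joins a coalition. One batch of energy that is resold from battery to battery can satisfy many of them, while little of it reaches their local consumers. We build networks in which the operator cannot stop this resale without also cutting off the supply.

### 1.1 Related Work

The closest work is [14], whose model we use. Its Theorem 6 gives the lower bound $\lfloor T/2\rfloor$ for ascending prices, and its Theorem 9 states the upper bound $T$ for ascending prices and coalitions of size $T-1$. The proof of the latter does not check that the deviating agents remain admissible. We do not rely on it, and we prove the version that we need, for unrestricted coalitions. We know of no earlier results on local prices or on the complexity of pricing in this game.

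Anunrojwong et al. [2] and Jiang, Nie and Skoulakis [13] study batteries whose trades move the market price. They obtain a constant price of anarchy for linear supply curves, and [13] shows that convex curves can make it unbounded. The loss there comes from market power. Here prices are fixed, and the batteries interact through grid capacities.

It is known that prices which support an optimum may fail to coordinate a market [8,12]. For selfish routing, Cole, Dodis and Roughgarden [9] show that optimal taxes are hard to approximate. Strong equilibria are due to Aumann [4], and their price of anarchy was introduced in [1]. They have been studied in other flow games, for example in [7].

We use several known techniques. Our equilibria are built with the greedy algorithm for polymatroids [10]. Our upper bound removes agents from a coalition one at a time, as in [1,6]. The reduction for time-dependent prices adapts the one for paths avoiding forbidden pairs [11], and the random tariff follows the classify-and-select method [5].

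### 1.2 Our Contribution

We determine the strong price of anarchy under optimal local prices up to a constant factor. It lies between $(T-2)/54$ and $T$ (Theorems 2 and 3). The lower bound holds on a tree with at most one battery per vertex. It uses directed, time-varying line capacities and batteries of different sizes. It is witnessed by an exact strong equilibrium for *every* price profile (Theorem 1), so it applies to every coalition size. The upper bound covers all strong equilibria under $p_t=t$, but it does not assert that one exists.

Some instances admit perfect prices, under which strong equilibria exist and are all optimal. We show that this cannot be exploited efficiently unless P = NP. For local prices and every sufficiently large fixed $T$, it is NP-hard to distinguish such instances from those where all prices lose a factor $\Omega(T)$ (Theorem 4). For the time-dependent prices of [14], with $T$ part of the input, we prove a gap of $T^{1-\varepsilon}$ (Theorem 5).

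Finally, side payments achieve what prices cannot. If the batteries maximize their total profit, a random peak/off-peak tariff loses only a logarithmic factor in expectation, on every network (Theorem 6).

## 2 Model and Preliminaries

**Energy Network.** A directed host graph $H=(V,E)$ is copied once for each time step $t\in[T]$. The copy $e_t$ of an edge has a capacity $\kappa(e_t)\ge0$, and the copy $v_t$ of a vertex may have a supply or a demand. A source $x$ feeds the supplies, and the demands drain into a sink $y$.

Each agent $b\in B$ is located at a vertex $v^b$. She has battery nodes $b_1,\dots,b_T$ and *battery edges* $(b_t,b_{t+1})$ of finite capacity. Two opposite *transaction edges* of unbounded capacity join $v^b_t$ and $b_t$. We call the resulting network $G$.

**Strategies and Welfare.** A strategy $s_b\in\mathbb R^T$ lists the amounts that $b$ charges. It must satisfy $0\le s_{b,1}+\dots+s_{b,t}\le\kappa(b_t,b_{t+1})$ for $t<T$. For a profile $\mathbf s$, the network $G_{\mathbf s}$ gives the edge $(v^b_t,b_t)$ capacity $\max(s_{b,t},0)$ and the opposite edge capacity $\max(-s_{b,t},0)$. The welfare $W(\mathbf s)$ is the maximum flow value of $G_{\mathbf s}$, and $\mathrm{OPT}=\max_{\mathbf s}W(\mathbf s)$.

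**Admissibility.** Agent $b$ is *admissible* in $\mathbf s$ if every maximum flow of $G_{\mathbf s}$ saturates all of her transaction edges. A profile is admissible if all agents are.

**Prices and Utilities.** A *local* price profile $\mathbf p$ assigns a real price $p_{v,t}$ to every vertex and time step. It is *global* if the prices depend only on $t$, as in [14]. An admissible agent has utility $u_b(\mathbf s)=-\sum_t s_{b,t}\,p_{v^b,t}$, and an inadmissible agent has utility $-\infty$. In our constructions each agent has her own vertex, so local prices are fully personalized.

**Equilibria.** A profile is a *strong equilibrium* if no nonempty coalition can change its strategies so that every member strictly gains. Such a profile is also $k$-strong for every $k$, and in particular it is a Nash equilibrium. We call a price profile *perfect* if it admits a strong equilibrium and all of its strong equilibria have welfare $\mathrm{OPT}$.

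**Efficiency.** Over instances with $T$ time steps and $\mathrm{OPT}>0$, we define

$$\mathrm{PoA}^{\text{strong}}_{\mathrm{LOC}}=\sup_G\ \inf_{\mathbf p\text{ local}}\ \sup_{\mathbf s\text{ strong equilibrium}}\frac{\mathrm{OPT}}{W(\mathbf s)} .$$

The inner supremum is taken to be $1$ if there is no strong equilibrium. This convention favors the operator, so our lower bounds do not depend on it.

## 3 Preliminary Observations

Doing nothing is always admissible and yields utility $0$. Hence every equilibrium is admissible, and every member of a coalition that improves on nonnegative utilities ends up admissible and with positive utility. If $b$ is admissible and $f$ is a maximum flow, summation by parts gives

$$u_b(\mathbf s)=\sum_{t<T}(p_{v^b,t+1}-p_{v^b,t})\,f(b_t,b_{t+1}).\tag{1}$$

The next lemma provides admissible deviations. For $C\subseteq B$, let $G^C_{\mathbf s}$ be $G_{\mathbf s}$ with all transaction edges of the agents in $C$ unbounded.

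**Lemma 1 (Minimal Flows).** *Among the maximum flows of $G^C_{\mathbf s}$, let $f$ have the least total flow on the transaction edges of $C$. Let $\mathbf s'$ arise from $\mathbf s$ by letting each $b\in C$ charge and discharge as in $f$. Then $f$ is a maximum flow of $G_{\mathbf s'}$, and all agents of $C$ are admissible in $\mathbf s'$.*

*Proof.* By minimality, $f$ never uses two opposite transaction edges of an agent in $C$. So $\mathbf s'$ is a valid profile, and $f$ is feasible in $G_{\mathbf s'}$. Every flow of $G_{\mathbf s'}$ is a flow of $G^C_{\mathbf s}$, so $f$ is maximum. A maximum flow of $G_{\mathbf s'}$ that left a transaction edge of $C$ unsaturated would contradict minimality. ∎

Taking $C=B$ shows that $\mathrm{OPT}$ is the maximum flow value of $G$.

**Trade Networks.** We describe our instances in a shorter form. A *trade network* is an acyclic digraph whose nodes, called *hubs*, each have a time. It has two kinds of arcs.

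- A *line* joins two hubs with the same time and has unlimited capacity.
- A *trade* belongs to an agent. Each agent $b$ has a capacity $c_b$ and one input hub. Her trades lead from this hub to hubs with pairwise distinct later times.

One hub at time $1$ is the source. Some hubs have demand $1$. These have no outgoing arcs and are entered only by trades. We write $D$ for the total demand.

To obtain a charging game, give each hub and each agent a vertex of $H$. A line becomes an edge that is open only at the time of the line. The vertex of an agent has an edge from her input hub and an edge to the head of each of her trades, each open only at the time of that hub. Open edges have capacity $D$, closed edges have capacity $0$, and the source supplies $D$. All battery edges of $b$ have capacity $c_b$. By acyclicity, the bound $D$ never restricts a flow.

An admissible agent can charge only at her input time and discharge only along her trades. So it suffices to consider strategies that assign *amounts* $z_e\ge0$ to her trades, with sum at most $c_b$. The amounts act as arc capacities. The agent is admissible if every maximum flow saturates her trades, and then her utility is $\sum_e\mu_ez_e$. Here the *margin* $\mu_e$ is the selling price minus the buying price. Local prices can realize arbitrary margins. We call a trade *profitable* if $\mu_e>0$.

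**Lemma 2 (Flows Are Admissible).** *Let $f$ be a flow in a trade network that respects the agents' capacities, and let $\mathbf s^f$ be the profile with amounts $z_e=f(e)$. Then $\mathbf s^f$ is admissible and $W(\mathbf s^f)=|f|$. An agent remains admissible if she alone sets one of her amounts to $0$.*

*Proof.* For $t<T$, let $\Gamma_t$ consist of the trades that start at time at most $t$ and either end after $t$ or enter a demand hub. Every path from the source to a demand hub contains exactly one arc of $\Gamma_t$. Thus the value of any flow equals its total on $\Gamma_t$. In $\mathbf s^f$ the capacity of $\Gamma_t$ is $|f|$, so $f$ is maximum and every maximum flow saturates $\Gamma_t$. All trades of an agent with input time $t$ lie in $\Gamma_t$, so she is admissible.

If she drops a trade $e$, the capacity of $\Gamma_t$ falls to $|f|-f(e)$. Deleting the flow paths through $e$ leaves a flow of this value. Hence every maximum flow still saturates $\Gamma_t$. ∎

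## 4 Local Prices

Our lower bound and our hardness result for local prices use the same construction. Fix a CNF formula $\varphi$ with $m$ clauses, each having between $1$ and $\omega$ literals. We assume that $\varphi$ is *monotone*, that is, the literals of each clause are all positive or all negative. For the lower bound, $\varphi=(\xi)\wedge(\neg\xi)$ suffices.

The *unit block* has an entry hub and one agent of capacity $1$. Her only trade leads from the entry to a demand hub one step later.

Let $Y$ be a network with an entry hub and total demand $D_Y$. A *chain of $n$ cells over $Y$* is built as follows (Figure 1). A cell starting at time $t$ has an entry hub $v$ at time $t$, a hub $v'$ at time $t+1$, and an exit hub $v''$ at time $t+2$. The exit is the entry of the next cell. Each cell also contains:

- A *bypass* agent with the trade $(v,v')$ and a *relay* agent with the trade $(v',v'')$. Both have capacity $nmD_Y$, the total demand of the chain.
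- A copy of $Y$ for each clause. It starts at time $t+1$ if the clause is positive and at time $t+2$ if it is negative.
- A *variable agent* for each variable $\xi$. Her capacity is $D_Y$ times the number of clauses containing $\xi$ or $\neg\xi$. She has trades from $v$ to a hub $h_\xi$ at time $t+1$ and to a hub $h_{\neg\xi}$ at time $t+2$.
- Lines from each hub $h_\xi$ or $h_{\neg\xi}$ to the entries of the clauses containing that literal, and the *return lines* $(h_\xi,v')$ and $(h_{\neg\xi},v'')$.

```
t      v ===== variable agent =====+============+
       ‖ bypass                    ‖            ‖
       ▼                           ▼            ‖
t+1    v'  ◄------------------  h(ξ) --► Y      ‖
       ‖ relay                                  ‖
       ▼                                        ▼
t+2    v'' ◄-------------------------------  h(¬ξ) --► Y
```

*Figure 1: A cell for $\varphi=(\xi)\wedge(\neg\xi)$. Double arrows are trades and dashed arrows are lines. The optimum splits the battery of the variable agent between the two copies of $Y$. She can instead sell everything at her better price and pass the excess to the next cell.*

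A *cascade* arises from the unit block by repeatedly forming chains. Its first entry hub is the source.

In a cascade, all demand can be served. In each chain, send the energy along the bypasses and relays, and feed each clause through one of its literals. The capacities suffice for this, so $\mathrm{OPT}=D$. If $\varphi$ is satisfiable, we can use only the true literals of a fixed satisfying assignment.

### 4.1 Equilibrium Existence

Charging games need not have equilibria [14]. We show that cascades have a strong equilibrium for all prices, and we construct one.

A cascade decomposes into nested *blocks* of three kinds:

- A cell together with all later cells of its chain. Its *children* are the $m$ clause copies of that cell and the *rest* $R$, which consists of the later cells. For the last cell, $R$ is just the exit hub.
- A unit block. Its only child is its demand hub.
- A single hub as above, with demand $0$ or $1$. It has no children.

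Arcs from outside reach a block only at its entry, and no arc leaves it. The *front agents* of a block are those whose input is its entry. Every other agent of the block is the relay of its first cell or lies in a child.

Fix a local price profile. We define the *pull* $P(X)$ of each block $X$ from the bottom up. The pull of a single hub is its demand. For any other block, order the front agents with the bypass last. List their profitable trades as $e_1,\dots,e_r$, agent by agent, and for each agent by nonincreasing margin.

For a set $A$ of these trades, let $N(A)$ be the set of children whose entries can be reached from the heads of $A$ using lines and, if it is profitable, the trade of the relay. Call $z\in\mathbb R^r_{\ge0}$ *feasible* if it respects the agents' capacities and

$$z(A)\le\sum_{Z\in N(A)}P(Z)\qquad\text{for all }A.\tag{2}$$

By the max-flow min-cut theorem, (2) says that $z$ can be routed into the children so that each child $Z$ receives at most $P(Z)$. Start from zero and, for $i=1,\dots,r$, raise coordinate $i$ as far as feasibility allows. Call the result $\hat z$, and set $P(X)=\sum_i\hat z_i$. By induction, the pull of a block is at most its demand. So the capacity of the relay is never a restriction.

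Next, we assign *loads* $q(X)\le P(X)$ from the top down. The load of the whole cascade is its pull. Given $q(X)$, set

$$z_i=\min\{\hat z_i,\ q(X)-z_1-\dots-z_{i-1}\}$$

and route $z$ into the children as above. The amount that a child receives is its load. This defines a flow $f$ that uses only profitable trades. We call $\mathbf s=\mathbf s^f$ a *greedy profile*.

**Theorem 1 (Equilibrium Existence in Cascades).** *For every cascade and every local price profile, each greedy profile is a strong equilibrium. Its welfare is the pull of the cascade.*

*Proof.* By Lemma 2, $\mathbf s$ is admissible and has the stated welfare. All utilities in $\mathbf s$ are nonnegative. Suppose that a coalition improves by moving to $\mathbf s'$. Then each member has a positive amount on some trade, and every maximum flow of $G_{\mathbf s'}$ saturates all trades of all members. We prove the following by induction on the blocks.

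> If a block $X$ contains a member, then $q(X)<P(X)$, and every maximum flow of $G_{\mathbf s'}$ sends more than $q(X)$ into $X$.

The whole cascade has $q=P$, so this gives a contradiction.

Single hubs contain no agents. So let $X$ be another block that contains a member, and assume the claim for its children. A *flow in* a block is a flow from its entry to its demands that respects the amounts of $\mathbf s'$. Let $\lambda$ be the amount that an arbitrary maximum flow of $G_{\mathbf s'}$ sends into $X$. We use four facts.

(a) Each child $Z$ admits a flow of value $q(Z)$. If $Z$ contains no member, take the old flow. Otherwise $Z$ admits a larger flow by induction, which we scale down.

(b) A child with $q(Z)=P(Z)$ admits no flow of larger value. By induction it contains no member. So its front amounts still sum to $q(Z)$, or it is a single hub with demand $P(Z)$.

(c) If the relay is a member, then her trade is profitable and she raises its amount.

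(d) Every flow in $X$ of value $\lambda$ can replace the part of the maximum flow inside $X$. The result is again a maximum flow, so it saturates the trades of all members in $X$.

*Step 1: a front agent is a member.* Restrict the old routing in $X$ to the trades of the front agents that precede the first front member. If there is no front member, keep all of it. By (a) and (c), this routing extends to a flow $g$ in $X$. The flow $g$ sends at most $q(Z)$ into each child $Z$, at most the old amount through the relay, and nothing through any front member.

Suppose that $\lambda\le|g|$. Scale $g$ to value $\lambda$ and apply (d). Then no child contains a member, by induction. The relay is not a member by (c), and no front agent is a member. This contradicts the choice of $X$, so $\lambda>|g|$.

Without a front member, the front amounts are unchanged and $\lambda\le q(X)=|g|$. Hence there is a first front member $b$.

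*Step 2: the gain of $b$.* Augment $g$ along simple paths until its value is $\lambda$, and call the result $g'$. A simple path never returns to the entry, so no front trade loses flow. Thus $g'$ carries exactly the old amounts on the trades of the agents before $b$. By (d), it carries exactly the new amounts $z'$ on the trades of $b$.

Let $e_{k+1},\dots,e_l$ be the profitable trades of $b$. Her other trades have amount $0$ in $\mathbf s$ and cannot add to her utility in $\mathbf s'$. Since $b$ gains and the margins of $e_{k+1},\dots,e_l$ are positive and nonincreasing, summation by parts gives an index $j$ with $k<j\le l$ and

$$z'_{k+1}+\dots+z'_j>z_{k+1}+\dots+z_j.\tag{3}$$

*Step 3: only the load was holding $b$ back.* Suppose that $z_i=\hat z_i$ for all $i\le j$. By (3), the greedy steps $k+1,\dots,j$ did not exhaust the capacity of $b$. So each such step $i$ was stopped by (2). That is, there is a set $A_i\subseteq\{e_1,\dots,e_i\}$ with $e_i\in A_i$ for which $\hat z$ satisfies (2) with equality.

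The right-hand side of (2) is submodular in $A$, so equality also holds for the union $A$ of these sets. As $z(A)=\hat z(A)$, every child $Z\in N(A)$ has load $P(Z)$. By (c), flow on $A$ can still reach only the children in $N(A)$. So (b) gives

$$g'(A)\le\sum_{Z\in N(A)}P(Z)=z(A).$$

But $A$ consists of $e_{k+1},\dots,e_j$ and some trades of earlier agents. Hence Step 2 gives $g'(A)>z(A)$, a contradiction.

Therefore $z_i<\hat z_i$ for some $i\le j$. By the definition of $z$, this means that $z_1+\dots+z_j=q(X)<P(X)$. Finally, Step 2 gives $\lambda\ge g'(\{e_1,\dots,e_j\})>q(X)$. ∎

### 4.2 Price of Anarchy

We now bound the pull. The operator faces a dilemma in each cell. If the later cells pull little, or if they are cut off, then little flow enters the cell. Otherwise, every variable agent can sell her whole capacity at one time.

**Lemma 3 (Small Pull).** *Let $0<\sigma<1$, and put $\theta=\sqrt\sigma$ and*

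$$\beta=\frac1{1-\theta}\left(\frac{4\omega}{1-\theta}+2\right).$$

*For every $\rho>0$ there is a cascade $Y(\rho)$ for $\varphi$ with at most $\beta\rho+2$ time steps, whose nesting depth and chain lengths depend only on $\rho$, $\sigma$ and $\omega$. If no assignment satisfies more than $\sigma m$ clauses, then its pull is at most $D/\rho$ for every local price profile.*

*Proof.* Assume the condition on $\varphi$, and consider a chain of $n$ cells over $Y$ in which every copy of $Y$ has pull at most $\pi$. Let $K\le\omega mD_Y$ be the total capacity of the variable agents of one cell. For a block $X$ of this chain with rest $R$, we claim that

$$P(X)\le\max\{2K,\ P(R)+\sigma m\pi\}.$$

If the trade of the bypass or of the relay is not profitable, then the bypass carries nothing, and $P(X)\le K$. If both are profitable and $P(R)<K$, then the bypass carries at most $P(R)$, and $P(X)\le2K$.

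In the remaining case, every front trade can reach $R$, and $P(R)\ge K$. The bypass comes last, so (2) never stops a variable agent. Each of them puts her full capacity on her first profitable trade, if she has one. Thus the support $A$ of $\hat z$ selects at most one literal of each variable, and $N(A)$ contains at most $\sigma m$ clause copies. Applying (2) to $A$ proves the claim.

The last exit has pull $0$, so the chain has pull at most $2\omega mD_Y+n\sigma m\pi$. Its demand is $nmD_Y$. Hence its ratio of pull to demand is at most

$$\frac{2\omega}{n}+\sigma\,\frac{\pi}{D_Y}.\tag{4}$$

For $\rho\le1$, let $Y(\rho)$ be the unit block. For $\rho>1$, let it be the chain of $n=\lceil2\omega\rho/(1-\theta)\rceil$ cells over $Y(\theta\rho)$. By induction, (4) is at most $(1-\theta)/\rho+\sigma/(\theta\rho)=1/\rho$.

This chain lasts at most $2n\le(1-\theta)\beta\rho$ steps longer than $Y(\theta\rho)$. The unit block has two time steps, so summing the geometric series gives at most $\beta\rho+2$ steps. ∎

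**Theorem 2 (Price of Anarchy, Any Local Prices).** *For every $T\ge3$ there is an instance with $T$ time steps and $\mathrm{OPT}>0$ in which every local price profile has a strong equilibrium $\mathbf s$ with*

$$W(\mathbf s)\le\frac{54}{T-2}\,\mathrm{OPT}.$$

*The host graph is a tree when directions are ignored and opposite edges are identified. Each vertex has at most one battery, and battery capacities are constant over time.*

*Proof.* Take $\varphi=(\xi)\wedge(\neg\xi)$, so that $\omega=1$, $\sigma=1/2$ and $\beta<54$. Apply Theorem 1 to $Y(\rho)$ with $\rho=(T-2)/54$, adding idle time steps if needed. Lemma 3 gives the bound.

To obtain a tree, place all hubs $v,v',v''$ of a chain on one vertex. They have distinct times, so this does not change the game. Place $h_\xi$ and $h_{\neg\xi}$ on the vertex of their variable agent. At their times this vertex has only outgoing open edges, so her options do not change either.

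Now each bypass and each relay is a leaf attached to the vertex of its chain. Each variable agent is attached to that vertex and to the entries of her two private copies of $Y$. A unit block is a path. By induction, the host graph is a tree. ∎

The instance has $T^{O(\log T)}$ agents. The proof allows arbitrary margins, so separate buying and selling prices do not help either. Next, we show that a fixed global price matches the bound.

**Theorem 3 (Price of Anarchy, Upper Bound).** *Under the prices $p_t=t$, every strong equilibrium $\mathbf s$ of every instance satisfies $\mathrm{OPT}\le T\cdot W(\mathbf s)$. Hence, for $T\ge3$,*

$$\frac{T-2}{54}\le\mathrm{PoA}^{\text{strong}}_{\mathrm{LOC}}\le T.$$

*Proof.* By (1), the utility of an admissible agent is the total flow on her battery edges. Let $F(C)$ be the maximum flow value of $G^C_{\mathbf s}$. Then $F(B)=\mathrm{OPT}$ and $F(\emptyset)=W(\mathbf s)$.

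For $C\ne\emptyset$, take $f$ and $\mathbf s'$ from Lemma 1. Some $b\in C$ has $u_b(\mathbf s')\le u_b(\mathbf s)$, because $\mathbf s$ is a strong equilibrium. Decompose $f$ into simple paths and cycles, and discard the cycles. Every path through a battery node of $b$ uses one of her battery edges, so these paths carry at most $u_b(\mathbf s')$ in total. Deleting them shows that

$$F(C\setminus\{b\})\ge F(C)-u_b(\mathbf s).$$

Starting from $C=B$ and removing the agents one by one gives $\mathrm{OPT}-W(\mathbf s)\le\sum_bu_b(\mathbf s)$. A flow path uses at most $T-1$ battery edges, and a cycle uses none. So this sum is at most $(T-1)W(\mathbf s)$. ∎

## 5 Computing Prices

Theorem 2 leaves room for an algorithm that finds good prices whenever they exist. We now rule this out, unless P = NP.

### 5.1 Local Prices

We use the PCP theorem [3] in the following form. There is a constant $0<\delta<1$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a $\delta$-fraction of the clauses.

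**Theorem 4 (Hardness, Local Prices).** *There is a constant $c>0$ such that, for every fixed $T>1/c$, it is NP-hard to distinguish the following instances with $T$ time steps and $\mathrm{OPT}>0$:*

1. *Some local price profile is perfect.*
2. *Every local price profile has a strong equilibrium of welfare at most $\mathrm{OPT}/(cT)$.*

*Proof.* We first make the formula monotone. Replace each clause that has a positive part $Q$ and a negative part $Q'$ by $(Q\vee\zeta)\wedge(Q'\vee\neg\zeta)$, where $\zeta$ is a new variable. This preserves satisfiability and at most doubles the number of clauses. Each violated old clause yields a violated new one. So we can use Lemma 3 with $\omega=3$ and $\sigma=1-\delta/2$.

Put $c=1/(3\beta)$ and build $Y(\rho)$ with $\rho=(T-2)/\beta\ge cT$. For fixed $T$, its size is polynomial in the size of the formula. If the formula is far from satisfiable, Theorem 1 and Lemma 3 give case 2.

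Now suppose that it has a satisfying assignment. Give margin $-1$ to the trades into false literals and margin $1$ to all other trades. Each agent has exactly one profitable trade, and some flow $f^*$ serves all demand using only these trades.

The profile $\mathbf s^{f^*}$ is a strong equilibrium. Indeed, each member of an improving coalition would have to raise her profitable amount, and no amount would fall. Then $f^*$ would remain a maximum flow and leave the raised trades unsaturated.

Let $\mathbf s$ be any strong equilibrium, with amounts $z$. It is admissible, so it equals $\mathbf s^f$ for a maximum flow $f$. By Lemma 2, an agent who uses a trade of margin $-1$ would gain by dropping it. Hence $z$ uses only profitable trades.

Suppose that $W(\mathbf s)<D$. Consider the amounts $z'\ge z$ on the profitable trades that respect the capacities and allow all demand to be served. Such amounts exist, since we can use the full capacities. Choose $z'$ with the least sum, and note that $z'\ne z$. Under $z'$, every maximum flow saturates each trade with $z'_e>z_e$, since otherwise $z'_e$ could be lowered. So the owners of these trades form an improving coalition, a contradiction. Thus the prices are perfect. ∎

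Given prices, a greedy profile can be found in polynomial time by maximum flow computations. So an algorithm that finds prices with a ratio below $cT$ on the instances of case 1 would also distinguish the two cases. We would only need to evaluate the greedy profile for its output.

### 5.2 Global Prices

The original model has only $T$ prices, so we now let $T$ grow with the input.

**Theorem 5 (Hardness, Global Prices).** *For every fixed $0<\varepsilon<1$, it is NP-hard to distinguish the following instances with $\mathrm{OPT}>0$:*

1. *Some global price profile is perfect.*
2. *Every global price profile has a strong equilibrium of welfare at most $\mathrm{OPT}/T^{1-\varepsilon}$.*

*Proof.* We reduce from 3-SAT with three distinct variables in each of the $m$ clauses. Number the literal occurrences $\ell=1,\dots,3m$ clause by clause. Put $L=3m+1$, $n=L^{\lceil2/\varepsilon\rceil}$ and $T=nL+1$, so that $n\ge T^{1-\varepsilon}$.

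The trade network has hubs $v_1,\dots,v_{n+1}$ at the times $t_i=1+(i-1)L$, and $v_1$ is the source. For $i\in[n]$, *window* $i$ has hubs $h_\ell$ and $h'_\ell$ at time $t_i+\ell$, a demand hub at time $t_{i+1}$, and the following agents:

- A *bypass* of capacity $n-i$ with the trade $(v_i,v_{i+1})$.
- A *starter* of capacity $1$ with trades from $v_i$ to $h_\ell$ for each $\ell$ in the first clause.
- For each $\ell$, a *literal agent* of capacity $1$ with input $h_\ell$. She has a trade to $h_{\ell'}$ for each $\ell'$ in the next clause that is not the negation of $\ell$. She has a trade to $h'_{\ell'}$ for each later $\ell'$ that is the negation of $\ell$. If $\ell$ is in the last clause, her only trade leads to the demand hub.
- For each $\ell$, a *reseller* of capacity $1$ with the trade $(h'_\ell,v_{i+1})$.

Every window has a route from its starter to its demand hub, so $\mathrm{OPT}=n$.

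*Satisfiable formulas.* Fix a satisfying assignment and choose one true literal in each clause. Set $p_t=t$ at all times $t_i$ and at the times of the chosen literals, and set $p_t=0$ otherwise. Call the bypasses, the starters and the agents of the chosen literals *main agents*. Each main agent has exactly one profitable trade. Her unique best strategy is to put her full capacity on it.

If all main agents do this, then all demand is served, they are all admissible, and no flow can reach any other agent. So this profile, with the other agents idle, is a strong equilibrium. In any equilibrium, the main agents who play differently would all gain by switching together. Hence the prices are perfect.

*Unsatisfiable formulas.* Fix any global prices. Going backwards in time, call a trade *live* if it is profitable and its head is live. Call a hub live if it has a demand or is the tail of a live trade.

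If $v_1$ is not live, let $\mathbf s$ be the idle profile. Otherwise, follow a path from $v_1$ as follows. At $v_i$, use the starter if she has a live trade, and otherwise use the bypass. At each agent, take a live trade of largest margin. The path ends at the demand hub of some window $i^*$. Let $\mathbf s$ send one unit along it. In both cases $\mathbf s$ is admissible and $W(\mathbf s)\le1$.

If the path exists, then $v_{i^*+1}$ is not live. To see this, note that in window $i^*$ the path visits one literal of each clause, and the prices strictly increase along it up to time $t_{i^*+1}$. As the formula is unsatisfiable, two visited literals $\ell<\ell'$ are complementary. They are not consecutive on the path. If $v_{i^*+1}$ were live, then $h'_{\ell'}$ would be live. The agent of $\ell$ would then have a live trade with a larger margin than the one she uses.

Suppose that a coalition improves from $\mathbf s$ to $\mathbf s'$, and fix a maximum flow of $G_{\mathbf s'}$. We show by backward induction that every hub carrying flow is live. Such a hub is a demand hub, lies on the path, or is the input of a member. That member has a profitable trade with a positive amount. The trade is saturated, so its head carries flow and is live. Hence her input is live too.

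It follows that each member has a live trade and sells only to live hubs. If $v_1$ is not live, there is no flow and hence no member, a contradiction.

Otherwise, the starters, literal agents and resellers on the path already earn the most that live trades allow, so they are not members. The starters of the windows $1,\dots,i^*$ that are off the path have no live trade, so they stay idle. No flow reaches $v_{i^*+1}$. Hence $W(\mathbf s')\le1$, and the only agents off the path who can receive flow are bypasses. So all members are bypasses, and they raise their amounts. The old path is then still a maximum flow, and it leaves their trades unsaturated. This is a contradiction, so $\mathbf s$ is a strong equilibrium. ∎

## 6 Side Payments

Our lower bounds rely on agents who cannot be compensated for giving up their favorite schedules. We now remove this restriction. Call a profile *profit-maximal* if it has the largest total utility among all admissible profiles. This is what a single aggregator operating all batteries would choose. It is also necessary for stability when coalitions can make side payments.

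Profit-maximal profiles always exist. An edge of positive capacity is saturated by all maximum flows exactly if it lies in a minimum cut, so the admissible profiles form a closed set. This set is nonempty and bounded.

Let $T\ge2$ and $\Lambda=\lceil\log_2T\rceil$. For $0\le j<\Lambda$, define the global prices

$$p^j_t=\lfloor(t-1)/2^j\rfloor\bmod2 .$$

They alternate between $2^j$ off-peak steps and $2^j$ peak steps, and they do not depend on the network.

**Theorem 6 (Two-Level Tariffs with Side Payments).** *In any instance, let $\mathbf s^j$ be any profit-maximal profile for $\mathbf p^j$. Then*

$$\frac1\Lambda\sum_{j=0}^{\Lambda-1}W(\mathbf s^j)\ge\frac{\mathrm{OPT}}{\Lambda+1}.$$

*Proof.* Let $G^j$ arise from $G$ by deleting all battery edges $(b_t,b_{t+1})$ with $2^j\mid t$, and let $M_j$ be its maximum flow value. Then $M_\Lambda=\mathrm{OPT}$, and every profile has welfare at least $M_0$.

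Fix $j<\Lambda$. Lemma 1, applied to $G^{j+1}$ with $C=B$, gives a flow $f$ of value $M_{j+1}$ and a profile $\mathbf s$ that is admissible in $G^{j+1}$. We first show that $\mathbf s$ is also admissible in $G$.

In the residual graph of $f$ in $G^{j+1}_{\mathbf s}$, the source $x$ reaches no battery node. Indeed, all transaction edges are saturated, so the first battery node on such a path would be entered by reversing a discharging edge $e$ with positive flow. We could then move a little flow from a flow path through $e$ onto the residual path from $x$ to the head of $e$. This would give a maximum flow that does not saturate $e$. By symmetry, no battery node reaches $y$.

Restoring the deleted edges adds residual arcs only between battery nodes, so both properties persist. Hence $f$ is a maximum flow of $G_{\mathbf s}$, and a residual cycle through a restored edge avoids $x$ and $y$. Such a cycle would have to return from time $t+1$ to time $t$ for some multiple $t$ of $2^{j+1}$. This is impossible, because $f$ stores nothing between these times. Any two maximum flows differ by residual cycles, so no maximum flow of $G_{\mathbf s}$ uses a restored edge. Thus $\mathbf s$ is admissible in $G$.

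The difference $p^j_{t+1}-p^j_t$ is $1$ if $t$ is an odd multiple of $2^j$, is $-1$ if $t$ is an even multiple, and is $0$ otherwise. By (1), the total utility of $\mathbf s$ is therefore the flow of $f$ on the edges that are in $G^{j+1}$ but not in $G^j$. This is at least $M_{j+1}-M_j$, since deleting the paths through these edges leaves a flow in $G^j$.

In any admissible profile, (1) shows that a unit of flow contributes the price at its last time step minus the price at its first. This is at most $1$, so the welfare is at least the total utility. Hence

$$W(\mathbf s^j)\ge\max\{M_0,\ M_{j+1}-M_j\}.$$

The average $\overline W$ of these welfare values thus satisfies $\overline W\ge M_0$ and $\Lambda\overline W\ge\mathrm{OPT}-M_0$. Adding the two inequalities proves the theorem. ∎

## 7 Conclusion

In the worst case, personalized prices improve on the price $p_t=t$ by only a constant factor, even on radial grids and with unlimited cooperation. When much better prices exist, finding them is NP-hard. Side payments, on the other hand, reduce the loss to a logarithmic factor with a tariff that needs no knowledge of the grid.

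The linearity of the prices is essential. An operator who may post personalized nonlinear tariffs can pay agent $b$ the amount $\|s_b^*\|_1-\|s_b-s_b^*\|_1$, where $\mathbf s^*$ is an admissible optimum. Then $\mathbf s^*$ is the unique strong equilibrium, but the operator is in effect dictating every schedule.

Three questions remain open. We do not know whether every instance has local prices that guarantee a ratio of $O(T)$ together with the existence of a strong equilibrium. Our return lines are one-directional, so local prices might do better when line capacities are symmetric. Finally, we do not know whether the logarithmic loss in Theorem 6 is necessary.

## References

1. Andelman, N., Feldman, M., Mansour, Y.: Strong price of anarchy. Games and Economic Behavior 65 (2009)
2. Anunrojwong, J., Balseiro, S.R., Besbes, O., Xu, B.: Battery operations in electricity markets: Strategic behavior and distortions. arXiv:2406.18685 (2024)
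3. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. Journal of the ACM 45 (1998)
4. Aumann, R.J.: Acceptable points in general cooperative $n$-person games. In: Contributions to the Theory of Games IV (1959)
5. Awerbuch, B., Bartal, Y., Fiat, A., Rosén, A.: Competitive non-preemptive call control. In: SODA (1994)
6. Bachrach, Y., Syrgkanis, V., Tardos, É., Vojnović, M.: Strong price of anarchy, utility games and coalitional dynamics. In: SAGT (2014)
7. Bertschinger, N., Hoefer, M., Schmand, D.: Flow allocation games. arXiv:1908.01714 (2019)
8. Cohen-Addad, V., Eden, A., Feldman, M., Fiat, A.: The invisible hand of dynamic market pricing. In: EC (2016)
9. Cole, R., Dodis, Y., Roughgarden, T.: How much can taxes help selfish routing? Journal of Computer and System Sciences 72 (2006)
10. Edmonds, J.: Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications (1970)
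11. Gabow, H.N., Maheshwari, S.N., Osterweil, L.J.: On two problems in the generation of program test paths. IEEE Transactions on Software Engineering 2 (1976)
12. Hsu, J., Morgenstern, J., Rogers, R., Roth, A., Vohra, R.: Do prices coordinate markets? In: STOC (2016)
13. Jiang, Z., Nie, X., Skoulakis, S.: The welfare gap of strategic storage: Universal bounds and price non-linearity. arXiv:2602.19660 (2026)
14. Krogmann, S., Lenzner, P., Skopalik, A., Sträubig, T.: Social welfare in battery charging games. arXiv:2508.06320 (2025)
15. Schweppe, F.C., Caramanis, M.C., Tabors, R.D., Bohn, R.E.: Spot Pricing of Electricity. Kluwer (1988)
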